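\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lall}{\mathcal{L}_{\mathrm{all}}}
\newcommand{\LKM}{\mathcal{L}_{\mathrm{KM}}}
\newcommand{\id}{\mathbf{1}}

\title{A finite menu of pensions for every risk-averse investor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many pension products must be offered if every risk-averse member is to find one as good as her own optimal strategy, up to a cash cost $\varepsilon$. Payments are bounded, but we assume no parametric form for preferences and no bound on risk aversion. A finite menu exists in every arbitrage-free market. Our main result bounds its size independently of the economic model, provided that prices are continuous and the pricing kernel satisfies a conditional Sharpe ratio bound. Up to logarithmic factors, the logarithm of the size is $\varepsilon^{-1/2}$ for Kihlstrom--Mirman preferences with mortality, and $\varepsilon^{-n/2}$ for general concave preferences over $n$ payments. Both exponents are attained in the Black--Scholes model, and neither market assumption can be dropped. The proof uses an annuity lock-in rule, which also allows a single set of scenarios to be used to learn strategies for all preferences at once.
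\end{abstract}

\section*{Introduction}

Expected utility theory assigns to each saver her own optimal investment and consumption strategy \cite{Merton}. A pension provider, however, offers a limited menu of products and learns only a little about each member. It is natural to ask how much is lost by this, and how rich the menu must be for the loss to be small.

Armstrong, Buescu, Dalby and Hobbs \cite{ABDH} approach menu design by training one neural network on a three-parameter family of exponential Kihlstrom--Mirman preferences \cite{KM,Bommier}. They identify scale as the main obstacle: the loss varies enormously with the parameters. They divide it by a learned factor and prove convergence of an abstract form of the resulting algorithm. Their constants depend on the extreme values of this factor over a compact box of parameters, and they report reduced accuracy at their highest risk aversion. This leaves open whether any finite computation can cover \emph{all} risk-averse members, and how its size would depend on the economic model.

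Our main contribution answers this question. Call a menu $\varepsilon$-universal if, given extra capital $\varepsilon$, every member can do as well from the menu as she could with a bespoke strategy. We show that finite universal menus always exist. In any continuous market with a conditional Sharpe ratio bound, however many assets and unhedgeable factors it has, the smallest size $N(\varepsilon)$ satisfies
\[
\log N(\varepsilon)=O\big(\varepsilon^{-1/2}\log^2(1/\varepsilon)\big)
\]
for the whole Kihlstrom--Mirman class. Here the felicity, the attitude to lifetime risk and the member's beliefs about her mortality are all arbitrary. The number of payment dates $n$ enters only through a polynomial factor. For general concave preferences the exponent $1/2$ becomes $n/2$. We prove that both exponents are sharp, and that no model-free bound exists if either market assumption is removed.

The bound comes from a different treatment of scale. A very risk-averse member may be concerned mainly with events of minute probability, and dividing her loss by a constant does not change this. We instead modify the strategy. We show that any strategy can be stopped and converted into an annuity so that its expected loss barely increases, while its realised loss never exceeds a known multiple of the loss from annuitising at the outset. The multiple does not depend on preferences.

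Our second contribution applies this rule to learning. Given a finite class of strategies, such as a network with weights of finite precision, one set of scenarios suffices to match the best strategy in the class for every concave preference simultaneously, at cash cost $\varepsilon$. By contrast, in general risk-sensitive reinforcement learning the cost of learning grows exponentially with risk aversion \cite{Fei}.

The closest work on menus that we know is by Balter and Schweizer \cite{BS}. They obtain optimal finite menus and tight welfare bounds for lognormal payoffs and power utilities with risk aversion in a bounded interval. Mutual fund theorems \cite{SST} reduce the number of assets an investor needs, but each utility still requires its own strategy for trading them. Approximate Pareto sets \cite{PY} and regret-minimising sets \cite{AKSS} are menus for finitely many criteria. Our use of geometrically spaced loss levels follows \cite{PY}, where the size of the set depends on the range of the criteria. That range is unbounded over our family.

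Our assumption on the pricing kernel is the reverse H\"older inequality used in quadratic hedging \cite{DMSSS}. Kramkov and Weston \cite{KW} transfer a related condition to the dual optimiser when relative risk aversion is bounded above and below. We need estimates with no such bounds, and we obtain them for arbitrary strategies by stopping. The argument borrows the form of the weighted maximal inequality \cite{DDM} and the iteration behind Gehring's lemma \cite{Gehring}. Once the scale is controlled, the exponents come from Bronshtein's entropy bound for convex sets \cite{Bronshtein}. The lower bounds adapt the usual construction by small disjoint perturbations.

Section \ref{sec:problem} sets out the problem and shows that finite menus exist. Section \ref{sec:scale} presents the lock-in rule. Section \ref{sec:size} gives the bounds on menu size, and Section \ref{sec:learning} treats learning. The longer proofs are in the appendices.

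\section{The Menu Problem}\label{sec:problem}

\subsection{The Market and the Pension Plans}

We work on a filtered probability space $(\Omega,\F,(\F_t)_{t\in[0,T]},\P)$ satisfying the usual conditions, with $\F_0$ trivial. The interest rate $r$ is constant, and discounted prices form an $\R^d$-valued semimartingale $S$. A \emph{wealth process} with capital $w$ is a non-negative process $Y=w+\int H\,\mathrm{d}S$. We assume throughout that there is a measure $\Q\sim\P$ under which every wealth process is a local martingale.

Payments are made at dates $0<t_1<\dots<t_n=T$, and we put $t_0=0$. As in \cite{ABDH}, mortality is independent of the market and is pooled in an infinite tontine, and each payment lies between a fixed minimum and maximum. We record the $i$th payment by its position $c_i\in[0,1]$ in this range. A \emph{plan} is a vector $c=(c_1,\dots,c_n)$ with $c_i$ measurable with respect to $\F_{t_i}$.

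Let $s_i>0$ be the probability of surviving to $t_i$, and put
\[
q_i:=\frac{e^{-rt_i}s_i}{\sum_j e^{-rt_j}s_j}.
\]
We measure capital net of the cost of the minimum pension, in units for which the maximum pension costs $1$. Deterministic contributions are included at their present value. The discounted outlay on a plan is then $q\cdot c$.

We write $\A(w)$ for the set of plans with $q\cdot c\le Y_T$ for some wealth process $Y$ with capital $w$. Here $Y$ represents the fund plus the payments made so far. Since $Y$ is a $\Q$-supermartingale,
\begin{equation}\label{eq:budget}
\E_\Q[q\cdot c\mid\F_\tau]\le Y_\tau
\end{equation}
at every stopping time $\tau\le T$, so the fund is never negative. We fix the initial capital $w\in(0,1)$.

\subsection{Preferences}

Suppose a member maximises $\E[U(c)]$, where $U$ has already been averaged over her time of death. She equivalently minimises the expected \emph{loss} $L:=U(1,\dots,1)-U$. Let $\Lall$ be the class of continuous, convex, coordinatewise non-increasing functions $L:[0,1]^n\to[0,\infty)$ with $L(1,\dots,1)=0$.

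The Kihlstrom--Mirman class $\LKM\subseteq\Lall$ consists of the losses
\begin{equation}\label{eq:KM}
L(z)=\sum_{i=1}^n p_i\Big[\phi\big(i\,u(1)\big)-\phi\Big(\sum_{j\le i}u(z_j)\Big)\Big].
\end{equation}
Here $u:[0,1]\to\R$ and $\phi:\R\to\R$ are any continuous, concave, non-decreasing functions, and $p_i\ge0$ is the member's own probability of receiving exactly $i$ payments. The exponential case is $\phi(y)=-e^{-\alpha y}$ with $\alpha>0$. Taking in addition a power felicity gives the family of \cite{ABDH}. When $n=1$ the two classes coincide.

For $\delta\in[0,1]$, define the \emph{top-up} $z\oplus\delta:=(\min(z_i+\delta,1))_{i\le n}$. If $c\in\A(w)$ then $c\oplus\delta\in\A(w+\delta)$. Since $z\oplus\delta\ge(1-\delta)z+\delta(1,\dots,1)$, we have
\begin{equation}\label{eq:topup}
L(z\oplus\delta)\le(1-\delta)L(z)\qquad\text{for all }L\in\Lall.
\end{equation}
Thus a small relative error in expected loss can always be repaid with a small amount of cash.

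\subsection{Universal Menus}

\begin{definition}[Universal Menu]
A finite set $\mathcal{M}\subseteq\A(w+\varepsilon)$ is $\varepsilon$-universal for a class $\mathcal{L}$ if
\[
\min_{c\in\mathcal{M}}\E[L(c)]\le\inf_{c\in\A(w)}\E[L(c)]\qquad\text{for every }L\in\mathcal{L}.
\]
We write $N(\varepsilon,\mathcal{L})$ for the smallest size of such a set.
\end{definition}

The tolerance $\varepsilon$ is the price of a level annuity paying a fraction $\varepsilon$ of the payment range. It has the same meaning for all members, however their utilities are scaled.

\begin{theorem}[Existence of Finite Menus]\label{thm:finite}
For every $\varepsilon>0$, $N(\varepsilon,\Lall)$ is finite.
\end{theorem}

Appendix \ref{app:finite} proves this by compactness. That argument gives no estimate, and Proposition \ref{prop:necessary} below shows that none is possible at this level of generality. For quantitative results we use two assumptions, in which $Z$ is the density process of $\Q$.
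\begin{enumerate}[label=(A\arabic*)]
\item The price process $S$ is continuous.
\item There is a constant $\kappa\ge1$ with $\E[(Z_T/Z_\tau)^2\mid\F_\tau]\le\kappa$ for all stopping times $\tau\le T$.
\end{enumerate}
Assumption (A2) caps conditional Sharpe ratios at $\sqrt{\kappa-1}$. Both assumptions hold, with $\kappa=e^{\Theta^2}$, in any It\^o model whose market price of risk $\theta$ satisfies $\int_0^T|\theta_t|^2\mathrm{d}t\le\Theta^2$. The model need not be complete or Markovian. We use (A2) only through its consequence by Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
\E_\Q[X\mid\F_\tau]^2\le\kappa\,\E[X^2\mid\F_\tau]\qquad\text{for }X\ge0.
\end{equation}

\section{Controlling the Scale of the Loss}\label{sec:scale}

\subsection{A Scale Known in Advance}

Fix $\delta\in(0,\frac12]$. The \emph{annuity loss} of a continuous function $L:[0,1]^n\to[0,\infty)$ is the loss of the best deterministic pension that can be bought with capital $w+\delta$:
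\[
\lambda_L:=\min\{L(z):z\in[0,1]^n,\ q\cdot z\le w+\delta\}.
\]
It can be computed without an economic model. Investment reduces the loss below this level by at most a fixed factor.

\begin{lemma}\label{lem:scale}
Under (A2), $\E[L(c)]\ge\delta^2\lambda_L/\kappa$ for all $L\in\Lall$ and $c\in\A(w)$.
\end{lemma}
\begin{proof}
We may assume $\lambda_L>0$, so that $w+\delta<1$. If $L(c)<\lambda_L$ then $q\cdot c>w+\delta$. By \eqref{eq:budget} and Markov's inequality, this has $\Q$-probability at most $w/(w+\delta)\le1-\delta$. Hence \eqref{eq:CS} gives $\P(L(c)\ge\lambda_L)\ge\delta^2/\kappa$.
\end{proof}

\subsection{The Lock-In Rule}

It remains to control the upper tail of $L(c)/\lambda_L$. To \emph{lock in} a plan at a stopping time means to sell all risky assets at that time and fix all the remaining payments. Put
\begin{equation}\label{eq:constants}
\begin{gathered}
K:=64\kappa,\qquad M:=1+\lceil K\log(K/\delta)\rceil,\\
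B:=1+\lceil\log_2(3/\delta)\rceil,\qquad \Lambda:=8^{(M+n)B}.
\end{gathered}
\end{equation}

\begin{theorem}[Lock-In]\label{thm:lockin}
Assume (A1) and (A2). Let $L:[0,1]^n\to[0,\infty)$ be continuous, and let $\lambda>0$ satisfy $\lambda\ge\lambda_L$. Every $c\in\A(w)$ has locked-in versions $c^1,\dots,c^M\in\A(w+\delta)$ such that
\begin{enumerate}[label=(\roman*)]
\item $L(c^m)\le\Lambda\lambda$ almost surely, for every $m$;
\item $\min_m\E[L(c^m)]\le(1+\delta)\,\E[L(c)]$.
\end{enumerate}
Each $c^m$ is an explicit function of the path of $c$ and its wealth process, which does not involve $\P$ or $\Q$. If $L$ is positive and $\log L$ is convex, then $\Lambda$ may be replaced by $8^M$.
\end{theorem}

The proof is given in Appendix \ref{app:lockin}. We monitor the price of guaranteeing each of the loss levels $8^k\lambda$, and record when the fund falls to that price. Locking in at such a moment forgoes any later recovery. If this is costly at one level, then a fixed fraction of the expected loss associated with all deeper levels is concentrated at that level. The cost therefore either disappears at some level or decays geometrically. Some levels must be skipped for this argument to work, which accounts for the factor $B$.

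\begin{remark}[Exponential preferences]
The per-scenario loss in \cite{ABDH}, $\sum_i p_i\exp(-\alpha\sum_{j\le i}u(c_j))$, is log-convex. After lock-in, its ratio to its annuity loss is therefore bounded by a polynomial in $1/\delta$ that depends only on $\kappa$. The bound is the same for all horizons, felicities and values of $\alpha$.
\end{remark}

\section{The Size of a Universal Menu}\label{sec:size}

\subsection{Upper Bounds}

In what follows $C$ denotes an absolute constant and $C_n$ a constant depending only on $n$. Their values may change between occurrences. Write
\[
R:=\big(n+\kappa\log(\kappa/\varepsilon)\big)\log(1/\varepsilon).
\]

\begin{theorem}[Model-Free Menu Size]\label{thm:upper}
Assume (A1) and (A2). For $0<\varepsilon\le\frac12$,
\[
\log N(\varepsilon,\LKM)\le C\,nR\,\varepsilon^{-1/2},\qquad
\log N(\varepsilon,\Lall)\le C_n R\,\varepsilon^{-n/2}.
\]
\end{theorem}

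The proof, in Appendix \ref{app:upper}, divides each loss by its annuity loss. By Lemma \ref{lem:scale} and Theorem \ref{thm:lockin}, only $O(R)$ dyadic ranges of loss then matter. We sort members into classes by the shape of their loss on these ranges, and build one product for each class. The classification depends on the risky assets only through $\kappa$, so it need not be repeated when the economic model is changed.

\subsection{Lower Bounds}

\begin{theorem}[Sharpness of the Exponents]\label{thm:lower}
Consider the Black--Scholes market with a non-zero risk premium, and fix $w$, the dates and the survival probabilities. There is $\gamma>0$ such that, for all sufficiently small $\varepsilon$,
\[
\log N(\varepsilon,\LKM)\ge\gamma\,\varepsilon^{-1/2},\qquad
\log N(\varepsilon,\Lall)\ge\gamma\,\varepsilon^{-n/2}.
\]
The first bound holds already for exponential Kihlstrom--Mirman preferences with arbitrary felicity.
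\end{theorem}

We prove this in Appendix \ref{app:lower}.

\begin{remark}[Questionnaires]
A questionnaire with $k$ yes/no questions has at most $2^k$ outcomes, even if it is adaptive. So $\lceil\log_2N\rceil$ is the number of unrestricted questions needed to assign every member a suitable product. Restricting to Kihlstrom--Mirman preferences reduces this from about $\varepsilon^{-n/2}$ to about $\varepsilon^{-1/2}$, the order required for a single payment.
\end{remark}

\begin{proposition}[Both Assumptions Are Needed]\label{prop:necessary}
Let $n=1$ and $\varepsilon=10^{-3}$. For every positive integer $D$, we have $N(\varepsilon,\LKM)\ge D$ in
\begin{enumerate}[label=(\alph*)]
\item some market with one risky asset that satisfies (A1), with $w=3/4$;
\item some market with $D$ risky assets that satisfies (A2) with $\kappa=2$, with $w=1/2$.
\end{enumerate}
\end{proposition}

These markets are constructed in Appendix \ref{app:necessary}.

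\section{Learning the Menu from Scenarios}\label{sec:learning}

Let $\Pi\subseteq\A(w)$ be a finite set of plans, each with a specified wealth process. For a network whose weights occupy $b$ bits, $|\Pi|\le2^b$. A \emph{scenario} is an independent draw from $\P$, on which we can evaluate the path of each plan and its wealth process. Our benchmark is the best plan in $\Pi$ for each preference separately, which corresponds to a perfectly trained fixed-parameter network in \cite{ABDH}.

\begin{theorem}[One Sample for All Preferences]\label{thm:learning}
Assume (A1) and (A2), and let $0<\varepsilon\le\frac12$ and $0<\beta<1$. From
\[
C_n\,e^{CR}\log(2|\Pi|/\beta)
\]
scenarios one can construct a map $L\mapsto c_L\in\A(w+\varepsilon)$ such that, with probability at least $1-\beta$,
\[
\E[L(c_L)]\le\min_{c\in\Pi}\E[L(c)]\qquad\text{simultaneously for all }L\in\Lall.
\]
The expectations are over a fresh scenario. Each $c_L$ is either deterministic or is a plan in $\Pi$ that has been locked in and topped up.
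\end{theorem}

The map is obtained by minimising one empirical loss for each class of members, as described in Appendix \ref{app:upper}.

\begin{remark}[Scaling alone is not enough]
Take $n=1$ and $\varepsilon<w$ in the Black--Scholes market, and fix any sample size. Choose an event of positive probability so small that the sample misses it with probability at least $0.99$. Let $\Pi$ consist of the constant $w$ and a plan $c$ that pays $0$ on this event and slightly more than $w$ elsewhere. For $L(z)=e^{-\alpha z}-e^{-\alpha}$, empirical minimisation then selects $c$ with probability at least $0.99$, under every positive scaling. Yet $\E[L(c\oplus\varepsilon)]>L(w)$ once $\alpha$ is large.
\end{remark}

\section{Conclusions}

The whole family of concave pension problems can be solved, to any cash tolerance, by finitely many strategies. Under (A1) and (A2) we have determined the logarithm of their number in the worst case, for fixed $n$ and $\kappa>1$, to within a factor $\log^2(1/\varepsilon)$. The exponents are the same for general incomplete markets as for the Black--Scholes model. Unbounded risk aversion costs at most this logarithmic factor, because an annuity lock-in removes the extreme losses at little expense.

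Our constants are too large to serve as design figures. Theorem \ref{thm:learning} bounds the number of scenarios, not the work needed to minimise the empirical loss, and its bound is quasi-polynomial in $1/\varepsilon$. We have not determined whether it can be made polynomial, whether the logarithms in Theorem \ref{thm:upper} are needed, or whether that theorem extends to stochastic interest rates.

\begin{thebibliography}{99}
\bibitem{Merton} R.~C. Merton. Optimum consumption and portfolio rules in a continuous-time model. \emph{J. Econom. Theory}, 3:373--413, 1971.
\bibitem{ABDH} J.~Armstrong, C.~Buescu, J.~Dalby and R.~Hobbs. Machine-learning a family of solutions to an optimal pension investment problem. arXiv:2511.07045, 2025.
\bibitem{KM} R.~E. Kihlstrom and L.~J. Mirman. Risk aversion with many commodities. \emph{J. Econom. Theory}, 8:361--388, 1974.
\bibitem{Bommier} A.~Bommier. Uncertain lifetime and intertemporal choice: risk aversion as a rationale for time discounting. \emph{Internat. Econom. Rev.}, 47:1223--1246, 2006.
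\bibitem{Fei} Y.~Fei, Z.~Yang, Y.~Chen, Z.~Wang and Q.~Xie. Risk-sensitive reinforcement learning: near-optimal risk-sample tradeoff in regret. In \emph{NeurIPS}, 2020.
\bibitem{BS} A.~G. Balter and N.~Schweizer. Robust decisions for heterogeneous agents via certainty equivalents. arXiv:2106.13059, 2021.
\bibitem{SST} W.~Schachermayer, M.~S\^irbu and E.~Taflin. In which financial markets do mutual fund theorems hold true? \emph{Finance Stoch.}, 13:49--77, 2009.
\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{FOCS}, 2000.
\bibitem{AKSS} P.~K. Agarwal, N.~Kumar, S.~Sintos and S.~Suri. Efficient algorithms for $k$-regret minimizing sets. arXiv:1702.01446, 2017.
\bibitem{DMSSS} F.~Delbaen, P.~Monat, W.~Schachermayer, M.~Schweizer and C.~Stricker. Weighted norm inequalities and hedging in incomplete markets. \emph{Finance Stoch.}, 1:181--227, 1997.
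\bibitem{KW} D.~Kramkov and K.~Weston. Muckenhoupt's $(A_p)$ condition and the existence of the optimal martingale measure. arXiv:1507.05865, 2015.
\bibitem{DDM} C.~Dol\'eans-Dade and P.-A. Meyer. In\'egalit\'es de normes avec poids. In \emph{S\'eminaire de Probabilit\'es XIII}, 1979.
\bibitem{Gehring} F.~W. Gehring. The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. \emph{Acta Math.}, 130:265--277, 1973.
\bibitem{Bronshtein} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17:393--398, 1976.
\bibitem{KS} D.~Kramkov and W.~Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Ann. Appl. Probab.}, 9:904--950, 1999.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

By \cite[Proposition 3.1]{KS}, the set of non-negative random variables dominated by the terminal value of a wealth process with capital $w$ is convex and closed under convergence in probability. Hence $\A(w)$ is convex, closed and bounded in $L^2$, and so is weakly sequentially compact.

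Choose $\delta\le\min(\varepsilon,1)/2$ with $1/\delta$ an integer. Let $\Gamma:=\{0,\delta,\dots,1\}^n$, and write $\lceil z\rceil$ for $z$ rounded up to $\Gamma$. Call $L\in\Lall$ \emph{normalised} if $\inf_{\A(w)}\E[L]<1$. Let $V$ be the closure, in the compact space $[0,\infty]^\Gamma$, of the restrictions to $\Gamma$ of normalised losses.

Fix $\ell\in V$. Choose normalised $L^k$ converging to $\ell$ on $\Gamma$, and $c^k\in\A(w)$ with $\E[L^k(c^k)]<1$. By monotonicity,
\[
\sum_{z\in\Gamma}L^k(z)\,\P(\lceil c^k\rceil=z)<1.
\]
Along a subsequence, $c^k$ converges weakly to some $c\in\A(w)$, and each indicator $\id\{\lceil c^k\rceil=z\}$ converges weakly to some $\xi_z\ge0$. Let $\Gamma_0:=\{z:\E[\xi_z]>0\}$. In the limit,
\[
\sum_{z\in\Gamma_0}\xi_z=1,\qquad \sum_{z\in\Gamma_0}\xi_z z\le c\oplus\delta,\qquad \sum_{z\in\Gamma_0}\ell(z)\E[\xi_z]\le1.
\]
Monotonicity and convexity now give $\E[L(c\oplus\delta)]\le\sum_{z\in\Gamma_0}L(z)\E[\xi_z]$ for every $L\in\Lall$. The right side is less than $1+\delta$ whenever $L|_\Gamma$ lies in a certain open neighbourhood of $\ell$. For those $L$, \eqref{eq:topup} gives $\E[L(c\oplus2\delta)]\le1$.

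Finitely many such neighbourhoods cover $V$. The corresponding plans $c\oplus2\delta$ form a finite set $\mathcal{M}\subseteq\A(w+\varepsilon)$ with $\min_{\mathcal{M}}\E[L]\le1$ for every normalised $L$. For general $L$, apply this to $L/t$ and let $t$ decrease to $\inf_{\A(w)}\E[L]$. \qed

\section{Proof of Theorem \ref{thm:lockin}}\label{app:lockin}

Let $Y$ be the wealth process financing $c$, and put $W:=q\cdot c\le1$. By (A1), $Y$ is continuous. Stopping it when it first reaches $1$, we may assume $0\le Y\le1$.

\subsection{Prices of Guarantees}

For $k\ge0$ put $\lambda_k:=8^k\lambda$, and for $0\le i\le n$ define
\[
x_{i,k}:=\min\{q\cdot z: z\in[0,1]^n,\ z_j=c_j\text{ for }j\le i,\ L(z)\le\lambda_k\},
\]
with $x_{i,k}:=2$ if the set is empty. The sets are compact, so $x_{i,k}$ is $\F_{t_i}$-measurable and minimisers can be selected measurably. The sequence $x_{i,k}$ is non-increasing in $k$, and for every $i$,
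\begin{equation}\label{eq:price}
L(c)\le\lambda_k\quad\Longrightarrow\quad W\ge x_{i,k}.
\end{equation}
Let $i(t):=\max\{i:t_i\le t\}$. For $k\ge1$ define the stopping time
\[
\tau_k:=\inf\{t\in[0,T]:Y_t+\delta\le x_{i(t),k}\},\qquad\inf\emptyset:=\infty.
\]
These times are non-decreasing in $k$. By right-continuity, the defining inequality holds at $\tau_k$ when $\tau_k$ is finite.

Suppose $\tau_k<\infty$, and let $i$ be the number of payment dates strictly before $\tau_k$. Then
\[
x_{i,k}\le Y_{\tau_k}+\delta<2.
\]
For $\tau_k>0$ this follows by letting $t\uparrow\tau_k$ and using continuity of $Y$. For $\tau_k=0$ it follows from $\lambda\ge\lambda_L$. So at time $\tau_k$, before any payment then due, we can switch to the minimiser defining $x_{i,k}$. This guarantees a loss of at most $\lambda_k$, and is financed by $Y+\delta$ stopped at $\tau_k$. We call this locking in at level $k$.

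\subsection{The Rules}

For $k\ge1$ put $g_{i,k}:=x_{i,k-1}-x_{i,k}+\delta\in[\delta,3]$. Say that $k$ is \emph{good for $i$} if either $x_{i,k-1}=2$ or
\begin{equation}\label{eq:good}
g_{i,j}\le2^{j-k}g_{i,k}\qquad\text{for all }j\ge k.
\end{equation}
Any $B$ consecutive levels, starting from $k$ say, include one that is good for $i$. Indeed, a maximiser $j$ of $2^{-j}g_{i,j}$ over $j\ge k$ is good, and it satisfies $3\cdot2^{-j}\ge\delta\,2^{-k}$, so $j-k\le B-1$.

Let $G_k\in\F_{\tau_k}$ be the event that $\tau_k<\infty$ and $k$ is good for $i(\tau_k)$. List the levels for which $G_k$ occurs as $k_1<k_2<\cdots$, and let $H_m$ be the event that $k_m$ exists. Since the $\tau_k$ are ordered, $\{k_m=k\}\in\F_{\tau_k}$. Define $c^m$ by locking in at level $k_m$ on $H_m$, and put $c^m=c$ otherwise. The lock-in takes place at a stopping time, so $c^m\in\A(w+\delta)$.

To prove (i), put $k^*:=(M+n)B$. Suppose first that $\tau_{k^*}<\infty$, and divide $1,\dots,k^*$ into $M+n$ blocks of length $B$. The sequence $i(\tau_k)$ is non-decreasing and changes at most $n$ times, so it is constant on at least $M$ blocks. Each of these contains a level for which $G_k$ occurs. Hence $k_m\le k^*$ for all $m\le M$, and $L(c^m)\le\lambda_{k^*}=\Lambda\lambda$.

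Suppose instead that $\tau_{k^*}=\infty$. Then any lock-in is at a level below $k^*$. If there is none, then $c^m=c$, and $x_{n,k^*}<Y_T+\delta<2$ shows that $L(c)\le\lambda_{k^*}$. This proves (i).

If $\log L$ is convex, then $k\mapsto x_{i,k}$ is convex on the range where it is less than $2$, as one sees by averaging the minimisers for $k-1$ and $k+1$. So every level is good, and $k_m=m$ whenever $\tau_m<\infty$. The argument for (i) then applies with $k^*=M$.

\subsection{The Cost of the Rules}

Let $J:=\min\{j\ge0:L(c)\le\lambda_j\}$. We claim that
\begin{equation}\label{eq:key}
1\le\E_\Q\big[2^{J-k+1}\id_{\{J\ge k\}}\mid\F_{\tau_k}\big]\qquad\text{on }G_k.
\end{equation}
Write $i=i(\tau_k)$. If $x_{i,k-1}=2$, then $J\ge k$ by \eqref{eq:price} and the claim is clear. Otherwise \eqref{eq:good} holds. When $J<k$, \eqref{eq:price} gives $x_{i,k-1}-W\le0$. When $J\ge k$, it gives
\[
x_{i,k-1}-W\le x_{i,k-1}-x_{i,J}\le\sum_{j=k}^J g_{i,j}\le2^{J-k+1}g_{i,k}.
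\]
On the other hand, by \eqref{eq:budget} and the definition of $\tau_k$,
\[
\E_\Q[x_{i,k-1}-W\mid\F_{\tau_k}]\ge x_{i,k-1}-Y_{\tau_k}\ge g_{i,k}.
\]
Dividing by $g_{i,k}$ proves \eqref{eq:key}. Applying \eqref{eq:CS} and multiplying by $\lambda_k$, we obtain
\begin{equation}\label{eq:key2}
\lambda_k\le4\kappa\lambda\,\E\big[2^k4^J\id_{\{J\ge k\}}\mid\F_{\tau_k}\big]\qquad\text{on }G_k.
\end{equation}

For $m\ge1$ define
\[
a_m:=\E[\lambda_{k_m}\id_{H_m}],\qquad b_m:=\E[L(c)\id_{H_m}],\qquad \Sigma_m:=\sum_{l\ge m}a_l.
\]
The event $\bigcup_{l\ge m}\{k_l=k\}$ belongs to $\F_{\tau_k}$ and is contained in $G_k\cap H_m$. Integrate \eqref{eq:key2} over this event and sum over $k$. Since $8^J\lambda<8L(c)$ when $J\ge1$, we find
\begin{equation}\label{eq:maximal}
\Sigma_m\le4\kappa\lambda\,\E\Big[\id_{H_m}4^J\sum_{k=1}^J2^k\Big]\le8\kappa\lambda\,\E\big[\id_{H_m}8^J\id_{\{J\ge1\}}\big]\le Kb_m.
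\end{equation}

By construction, $\E[L(c^m)]\le\E[L(c)]+a_m-b_m$. If $a_m\le b_m$ for some $m\le M$, then (ii) holds. Otherwise \eqref{eq:maximal} gives $\Sigma_m\le Ka_m$, and so $\Sigma_{m+1}\le(1-1/K)\Sigma_m$, for every $m\le M$. Since $\Sigma_1\le K\,\E[L(c)]$,
\[
a_M\le\Sigma_M\le e^{-(M-1)/K}K\,\E[L(c)]\le\delta\,\E[L(c)].
\]
Thus (ii) holds with $m=M$. \qed

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:learning}}\label{app:upper}

\subsection{Classifying Preferences}

We use Bronshtein's theorem \cite{Bronshtein} in the following form. For $n\ge1$ and $0<\delta\le1$, the non-empty compact convex subsets of $[0,1]^{n+1}$ can be partitioned into at most $\exp(C_n\delta^{-n/2})$ \emph{types}, so that sets of the same type are within Hausdorff distance $\delta$.

\begin{lemma}\label{lem:classes}
Let $0<\delta\le1/8$ and $0<\eta\le1\le H$. Each of $\Lall$ and $\LKM$ has a finite partition such that, for $L,\tilde L$ in the same class and $z\in[0,1]^n$,
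\begin{equation}\label{eq:class}
L(z)\le H\quad\Longrightarrow\quad\tilde L(z\oplus8\delta)\le(1+2\delta)L(z)+\eta.
\end{equation}
The logarithm of the number of classes is at most $C_n\delta^{-n/2}\log(2H/\eta)$ for $\Lall$, and at most $Cn\delta^{-1/2}\log(2nH/\eta)$ for $\LKM$.
\end{lemma}

\begin{proof}
\emph{General losses.} Classify $L$ by the types of the convex sets
\[
\{(z,y)\in[0,1]^{n+1}:L(z)\le2^k\eta\,y\},\qquad0\le k\le\lceil\log_2(H/\eta)\rceil.
\]
Suppose $L(z)\le H$ and take the least $k\ge0$ with $L(z)\le2^k\eta$, so that $2^k\eta\le2L(z)+\eta$. The $k$th set for $\tilde L$ contains a point $(\tilde z,\tilde y)$ within $\delta$ of $(z,L(z)/(2^k\eta))$. Since $\tilde z\le z\oplus\delta$,
\begin{equation}\label{eq:class0}
\tilde L(z\oplus\delta)\le\tilde L(\tilde z)\le L(z)+\delta2^k\eta\le(1+2\delta)L(z)+\delta\eta.
\end{equation}
This implies \eqref{eq:class}.

\emph{Kihlstrom--Mirman losses.} The $n$ terms of \eqref{eq:KM} are non-negative, so it suffices to classify each separately, with $\eta_0:=\eta/n$ in place of $\eta$. The $i$th term has the form $f(\sum_{j\le i}v(z_j))$. Here $v=u(1)-u$ is a loss in one variable, and $f:[0,\infty)\to[0,\infty)$ is continuous, convex and non-decreasing, with $f(0)=0$. If $f$ vanishes identically, we take instead $v=0$ and $f(y)=y$. Rescaling $v$ and the argument of $f$, we may then assume $f(1)=\eta_0$. By convexity, $f(ty)\ge tf(y)$ for $t\ge1$.

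Classify $v$ by the first part of the proof, in one variable, with $1/n$ and $H/\eta_0$ in place of $\eta$ and $H$.

To classify $f$, define $y_k$ by $f(y_k)=2^k\eta_0$ for $0\le k\le\bar k:=\lceil\log_2(H/\eta_0)\rceil$. Then $y_0=1$ and $y_{k-1}\le y_k\le2y_{k-1}$. The integers $l_k:=\lceil\log_2y_k\rceil$ therefore start at $0$ and have increments $0$ or $1$, giving at most $2^{\bar k}$ sequences. Classify $f$ by this sequence and by the types of the sets
\[
\{(x,y)\in[0,1]^2:f(2^{l_k}x)\le2^k\eta_0\,y\},\qquad0\le k\le\bar k.
\]
Over all $n$ terms, the number of classes is as stated.

Let $(\tilde f,\tilde v)$ be in the same class as $(f,v)$. If $y\ge1$ and $f(y)\le H$, take the least $k$ with $y\le y_k$. Then $2^{l_k}\le4y$ and $2^k\eta_0\le2f(y)$. Comparing the $k$th sets at the point $(y/2^{l_k},f(y)/(2^k\eta_0))$ gives
\begin{equation}\label{eq:outer}
\tilde f\big((1-4\delta)y\big)\le(1+2\delta)f(y).
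\end{equation}
Now let $y:=\sum_{j\le i}v(z_j)$ satisfy $f(y)\le H$, and put $\bar y:=\max(y,1)$. Then $v(z_j)\le\bar y\le H/\eta_0$ for each $j\le i$. By \eqref{eq:topup} and \eqref{eq:class0},
\[
\sum_{j\le i}\tilde v(z_j\oplus8\delta)\le(1-7\delta)\big((1+2\delta)y+\delta\big)\le(1-4\delta)\bar y.
\]
Apply $\tilde f$ to the left side. If $y\ge1$, the result is at most $(1+2\delta)f(y)$ by \eqref{eq:outer}. If $y<1$, it is at most $\tilde f(1)=\eta_0$. Summing over $i$ proves \eqref{eq:class}.
\end{proof}

\subsection{One Product for Each Class}

Put $\delta:=\varepsilon/25$ and $\eta:=\delta^3/\kappa$. Let $\Lambda$ be given by \eqref{eq:constants}, and apply Lemma \ref{lem:classes} with $H:=3\Lambda$. Then $\log(2nH/\eta)\le CR$. Let $\Pi$ be any non-empty subset of $\A(w)$.

If $\lambda_L=0$, there is a deterministic plan of cost at most $w+\delta$ with zero loss. Round it up to a fixed grid of mesh at most $\delta$ and call the result $c_L$. This uses at most $(2+1/\delta)^n$ products, all in $\A(w+2\delta)$.

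Otherwise, scale $L$ so that $\lambda_L=1$. For each class containing such a loss, fix a member $L^*$ and define the continuous function
\[
F(z):=\min\{L^*(z\oplus8\delta),\,3\Lambda\}.
\]
Applying \eqref{eq:class} in both directions shows that, for every $L$ in the class,
\begin{align}
F(z)&\le(1+2\delta)L(z)+\eta&&\text{for all }z,\label{eq:F1}\\
L(z\oplus16\delta)&\le(1+2\delta)F(z)+\eta&&\text{whenever }F(z)\le2\Lambda.\label{eq:F2}
\end{align}
By \eqref{eq:F1}, $\lambda_F\le2$. Let $\Pi_F$ consist of the $M$ locked-in versions of each plan in $\Pi$, given by Theorem \ref{thm:lockin} for the loss $F$ and $\lambda=2$. Every plan $c\in\Pi_F$ has $F(c)\le2\Lambda$. Suppose that $\hat c\in\Pi_F$ satisfies
\begin{equation}\label{eq:near}
\E[F(\hat c)]\le\inf_{c\in\Pi_F}\E[F(c)]+\eta.
\end{equation}

Let $L$ be any loss in the class with $\lambda_L=1$, and put $m:=\inf_\Pi\E[L]$. Lemma \ref{lem:scale} gives $\eta\le\delta m$. By \eqref{eq:near}, Theorem \ref{thm:lockin}(ii) and \eqref{eq:F1},
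\[
\E[F(\hat c)]\le(1+\delta)(1+3\delta)m+\delta m\le e^{5\delta}m.
\]
Then \eqref{eq:F2} gives $\E[L(\hat c\oplus16\delta)]\le e^{8\delta}m$, and \eqref{eq:topup} gives
\[
\E[L(\hat c\oplus24\delta)]\le(1-8\delta)e^{8\delta}m\le m.
\]
We set $c_L:=\hat c\oplus24\delta$. This plan lies in $\A(w+\varepsilon)$ and depends only on the class.

For Theorem \ref{thm:upper}, take $\Pi=\A(w)$ and count the products using Lemma \ref{lem:classes}. \qed

For Theorem \ref{thm:learning}, use the partition of $\Lall$, and let $N_0$ be its number of classes. For each class, let $\hat c$ minimise the mean of $F$ over $\nu$ scenarios among the plans in $\Pi_F$. There are at most $N_0M|\Pi|$ sample means in total, each of a variable in $[0,2\Lambda]$. By Hoeffding's inequality, all are within $\eta/2$ of their expectations, except with probability at most
\[
2N_0M|\Pi|\exp\big(-\nu\eta^2/(8\Lambda^2)\big).
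\]
Outside this event, \eqref{eq:near} holds for every class. We have $\Lambda/\eta\le e^{CR}$ and $\log(N_0M)\le C_nR\,\varepsilon^{-n/2}\le C_ne^{CR}$. The stated number of scenarios therefore makes the probability at most $\beta$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In this appendix, constants may depend on the market, $w$, the dates and the survival probabilities. They do not depend on $\varepsilon$ or on the mesh $h$ below. We take gradients and Hessians with respect to the inner product $\sum_is_iz_iz_i'$ on $\R^n$. For random vectors we write $\langle a,b\rangle:=\sum_is_i\E[a_ib_i]$, with norm $\|\cdot\|$.

\subsection{A Family of Perturbed Losses}

Put $\zeta_i:=e^{-rt_i}Z_{t_i}$. The market is complete, so the capital needed for a plan $c$ is a fixed multiple of $\langle\zeta,c\rangle$. Let
\[
L_0(z):=\tfrac12\sum_is_i(1-z_i)^2,\qquad c^0_i:=(1-y\zeta_i)^+,
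\]
where $y>0$ is chosen so that $c^0$ costs $w$. For $c\in\A(w+\varepsilon)$, put $\Delta:=c-c^0$. Then $(c_i^0-1)\Delta_i\ge-y\zeta_i\Delta_i$, with equality where $c_i^0>0$. Hence
\begin{equation}\label{eq:strong}
\E[L_0(c)]-\E[L_0(c^0)]\ge-C_1\varepsilon+\tfrac12\|\Delta\|^2.
\end{equation}
The vector $\zeta$ is non-degenerate lognormal. So $c^0$ has a smooth positive density on $(0,1)^n$, as does each $c^0_i$ on $(0,1)$.

Fix a non-zero smooth function $\psi$ supported in $(0,1)$. Let $h$ be small, with $1/(3h)$ an integer. We define perturbations $b_1,\dots,b_J$ and events $E_1,\dots,E_J$, disjoint up to null sets, in two ways.
\begin{itemize}
\item For $\Lall$, divide $[\frac13,\frac23]^n$ into $J=(3h)^{-n}$ cubes of side $h$, with lower corners $a_j$. Put $b_j(z):=\gamma_0h^2\prod_i\psi((z_i-a_{j,i})/h)$. Let $E_j$ be the event that $c^0$ lies in the $j$th cube.
\item For $\LKM$, divide $[\frac13,\frac23]$ into $J=(3h)^{-1}$ intervals of length $h$, with left endpoints $a_j$. Put $b_j(z):=\gamma_0h^2\sum_is_i\psi((z_i-a_j)/h)$. Let $E_j$ be the event that $c^0_n$ lies in the $j$th interval.
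\end{itemize}
For $\chi\in\{-1,1\}^J$ let $L_\chi:=L_0+\sum_j\chi_jb_j$. Choose $\gamma_0>0$, independently of $h$ and $\chi$, so that the Hessian of $\sum_j\chi_jb_j$ has norm at most $\frac12$ and $L_\chi$ is non-increasing. Then $L_\chi\in\Lall$.

The random vectors $g_j:=\nabla b_j(c^0)$ are orthogonal, because in each coordinate their supports are disjoint. The bounds on the densities give $\|g_j\|^2\le C_2h^2/J$. By \eqref{eq:strong} and Taylor's theorem,
\begin{equation}\label{eq:anyplan}
\E[L_\chi(c)]-\E[L_\chi(c^0)]\ge-C_1\varepsilon+\sum_j\chi_j\langle g_j,\Delta\rangle+\tfrac14\|\Delta\|^2.
\end{equation}

\subsection{The Gain from a Bespoke Plan}

The last coordinate $g_{j,n}$ of $g_j$ vanishes outside $E_j$. It is $O(h)$, and $\E[g_{j,n}^2]$ is of exact order $h^2/J$. Put
\[
\xi_j:=(g_{j,n}-e_j)\id_{E_j},\qquad e_j:=\frac{\E[\zeta_ng_{j,n}]}{\E[\zeta_n\id_{E_j}]},
\]
so that $\E[\zeta_n\xi_j]=0$. The derivative $\partial_nb_j$ has Lebesgue integral zero over its cube or interval. On that cell, both the density and $\zeta_n=(1-c^0_n)/y$ are positive and vary by $O(h)$. Hence $e_j=O(h^2)$. For small $h$, it follows that $\E[g_{j,n}\xi_j]$ and $\E[\xi_j^2]$ are positive and of exact order $h^2/J$, uniformly in $j$.

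For $t\in(0,1)$, obtain $c^\chi$ from $c^0$ by subtracting $t\sum_j\chi_j\xi_j$ from the last payment. For small $h$ this is a plan, and it costs $w$. The first-order change in $\E[L_0]$ is zero, so
\[
\E[L_\chi(c^\chi)]-\E[L_\chi(c^0)]\le-t\,s_n\sum_j\E[g_{j,n}\xi_j]+\tfrac34t^2s_n\sum_j\E[\xi_j^2]\le-2\gamma_1h^2
\]
for suitable constants $t$ and $\gamma_1>0$.

\subsection{Counting the Products}

Choose $h$ of order $\sqrt\varepsilon$ with $(C_1+1)\varepsilon\le\gamma_1h^2$. Say that $c\in\A(w+\varepsilon)$ \emph{serves} $\chi$ if $\E[L_\chi(c)]\le\E[L_\chi(c^\chi)]+\varepsilon$. By \eqref{eq:anyplan}, this requires $\Delta\ne0$ and
\[
\sum_j\chi_j\langle g_j,\Delta\rangle\le-\gamma_1h^2-\tfrac14\|\Delta\|^2\le-\sqrt{\gamma_1}\,h\|\Delta\|.
\]
Bessel's inequality gives $\sum_j\langle g_j,\Delta\rangle^2\le C_2h^2\|\Delta\|^2/J$. By Hoeffding's inequality for random signs, one plan serves at most a fraction $\exp(-\gamma_1J/(2C_2))$ of the vectors $\chi$. Serving them all therefore takes at least $\exp(\gamma_1J/(2C_2))$ plans. In the first construction $J$ is of order $\varepsilon^{-n/2}$, which proves the bound for $\Lall$.

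In the second construction $J$ is of order $\varepsilon^{-1/2}$, and $L_\chi(z)=\sum_is_iv_\chi(z_i)$ with $v_\chi$ convex, non-increasing and zero at $1$. In \eqref{eq:KM}, take $u=-v_\chi$, $\phi(y)=-e^{-\alpha y}$ and $p_i=s_i-s_{i+1}$, where $s_{n+1}:=0$. Divided by $\alpha$, this loss converges uniformly to $L_\chi$ as $\alpha\to0$. Fix $\alpha$ so that the difference is at most $\varepsilon/2$ for all $\chi$. A menu that is $\varepsilon$-universal for these exponential preferences then serves every $\chi$, which proves the remaining bound. \qed

\section{Proof of Proposition \ref{prop:necessary}}\label{app:necessary}

Take $T=1$. In each part we construct losses $L_1,\dots,L_D$ such that no plan in $\A(w+\varepsilon)$ is acceptable for two of them. Here $c$ is \emph{acceptable} for $L$ if $\E[L(c)]\le\inf_{\A(w)}\E[L]$. The markets depend on a parameter $\eta$, and asymptotic notation refers to $\eta\to0$ with $D$ fixed.

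\subsection{Continuous Prices}

Under $\Q$, a uniform regime $k\in\{1,\dots,D\}$ is revealed at time $\frac12$. The asset price is constant until then, and afterwards is a driftless geometric Brownian motion independent of $k$. Partition the range of $S_1$ into events $E_0,E_1,E_2$ with $\Q$-probabilities $\frac12,\frac14,\frac14$. Define $\P$ by keeping $k$ uniform and setting
\[
\P(E_1\mid k)=\eta^k,\qquad\P(E_2\mid k)=\eta^{2D+1-k},
\]
with a density that is constant on each event within each regime. The market is complete after time $\frac12$, so a plan lies in $\A(w')$ exactly when $\E_\Q[c\mid k]\le w'$ for every $k$. Let
\[
L_i(z):=\eta^{-i-1/2}(1-z)+\eta^{i-2D-1/2}(\tfrac12-z)^+.
\]
Consider the plan paying $(1,1,0)$ on $(E_0,E_1,E_2)$ in regimes $k\le i$, and $(1,\frac12,\frac12)$ in regimes $k>i$. It costs $\frac34$, and its expected loss under $L_i$ is $O(\eta^{1/2})$.

So any plan acceptable for $L_i$ has expected loss $O(\eta^{1/2})$. In regimes $k\le i$, its conditional means on $E_0$ and $E_1$ must be $1-O(\eta)$. In regimes $k>i$, its conditional mean on $E_2$ must be at least $\frac12-O(\eta)$. These means are the same under $\P$ and $\Q$. A plan acceptable for both $L_i$ and $L_j$, with $i<j$, therefore costs at least $\frac78-O(\eta)$ in regime $j$. This exceeds $w+\varepsilon$ for small $\eta$.

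\subsection{Bounded Sharpe Ratios}

Prices and information change only at time $1$. For every non-empty $I\subseteq\{1,\dots,D\}$ there are two crash states, each with the same probability under $\P$ and $\Q$. In the \emph{shallow} crash, of probability $\eta^{D+1-\min I}$, the assets in $I$ fall by $0.05$. In the \emph{deep} crash, of probability $\eta^{D+\max I}$, they fall by $0.25$. The other assets are unchanged.

The remaining probability is divided between an up state and a down state, in the ratio $3:1$ under $\P$ and $1:1$ under $\Q$. Thus $Z_1\le2$, and (A2) holds with $\kappa=2$. Every asset falls by $0.01$ in the down state. In the up state it rises by the amount $0.01+O(\eta)$ that makes it a $\Q$-martingale. Its price change $X_j$ then has $\E[X_j]=0.005+O(\eta)$. Let
\[
L_i(z):=1-z+\eta^{i-D-1/2}(0.49-z)^++\eta^{1/2-D-i}(0.45-z)^+.
\]
Shallow crashes involving asset $i$ have probability at most $\eta^{D+1-i}$ each, and deep ones at most $\eta^{D+i}$. Hence the plan $\frac12+X_i\in\A(w)$ has expected loss $0.495+o(1)$ under $L_i$.

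Suppose $0\le c\le0.501+\sum_j\pi_jX_j$ is acceptable for $L_i$. Solvency in the deep crash of $\{j:\pi_j>0\}$ gives $\sum_j\pi_j^+\le2.004$. The term $1-z$ of the loss then forces
\[
\sum_j\pi_j^+\ge0.8-o(1).
\]
The deep crash of $\{j<i:\pi_j>0\}$, if that set is non-empty, has probability at least $\eta^{D+i-1}$, so $c\ge0.45-o(1)$ there. Similarly, the shallow crash of $\{j>i:\pi_j>0\}$ has probability at least $\eta^{D-i}$, so $c\ge0.49-o(1)$ there. Hence
\[
\sum_{j<i}\pi_j^+\le0.204+o(1),\qquad\sum_{j>i}\pi_j^+\le0.22+o(1).
\]
It follows that $\pi_i\ge0.376-o(1)$, which for small $\eta$ exceeds every other $\pi_j$. The portfolio therefore determines $i$, and the plan cannot be acceptable for a second loss. \qed

\end{document}
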